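# ON THE NON-HOMOGENEITY OF COMPLETELY POSITIVE CONES OF POINTED CONES WITH INTERIOR: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal C$ be a closed, possibly nonconvex, cone in $\mathbb R^n$, and let $\mathcal K_{\mathcal C}$ be the convex cone generated by $\{uu^T:u\in\mathcal C\}$. Gowda and Sznajder proved that $\mathcal K_{\mathcal C}$ is not homogeneous when $n>1$, $\mathcal C$ is pointed, $\mathcal C$ and its dual have nonempty interiors, and $\mathcal C\setminus\{0\}$ is connected. This paper gives a short, self-contained proof that requires no description of the automorphism group or of the interior of $\mathcal K_{\mathcal C}$. The proof shows more: if $\mathcal C$ has nonempty interior, then $\mathcal K_{\mathcal C}$ is homogeneous exactly when $\mathcal C\cup-\mathcal C=\mathbb R^n$. Under the same assumption, this condition also characterizes homogeneity of the copositive cone of $\mathcal C$.

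**Key words.** Completely positive cone, Copositive cone, Homogeneous cone, Automorphism.

**AMS subject classifications.** 15B48, 90C20.

## 1. Introduction

Each closed cone $\mathcal C$ in $\mathbb R^n$, convex or not, determines two convex cones in the space $\mathcal S^n$ of real symmetric $n\times n$ matrices. They are the *completely positive cone*

$$\mathcal K_{\mathcal C}:=\Big\{\sum_{i=1}^N u_iu_i^T:\ N\ge1,\ u_i\in\mathcal C\Big\}\tag{1.1}$$

and the *copositive cone*

$$\mathcal E_{\mathcal C}:=\{B\in\mathcal S^n:\ u^TBu\ge0\text{ for all }u\in\mathcal C\}.\tag{1.2}$$

The choice $\mathcal C=\mathbb R^n$ gives the positive semidefinite cone $\mathcal S^n_+$, which is homogeneous: its automorphisms act transitively on its interior. The choice $\mathcal C=\mathbb R^n_+$ gives the cones of copositive programming, which Burer [1] used to rewrite nonconvex quadratic programs as linear conic programs.

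Gowda and Sznajder [2] examined the irreducibility, self-duality, and homogeneity of $\mathcal K_{\mathcal C}$. They treat the first two properties by short direct arguments, which we do not revisit. Our subject is their main result, on homogeneity.

**Theorem 1.1** ([2], Theorem 6.1). *Let $n>1$ and let $\mathcal C\subseteq\mathbb R^n$ be a closed pointed cone. If $\mathcal C$ and $\mathcal C^*$ have nonempty interiors and $\mathcal C\setminus\{0\}$ is connected (as happens for every proper cone), then $\mathcal K_{\mathcal C}$ is not homogeneous.*

The proof in [2] rests on a structure theorem of Gowda, Sznajder, and Tao [3]: under these hypotheses, each automorphism of $\mathcal K_{\mathcal C}$ is a congruence $X\mapsto QXQ^T$ by an automorphism $Q$ of $\mathcal C$. It also uses a description of $\operatorname{int}(\mathcal K_{\mathcal C})$, two lemmas that control limits of automorphisms, and a case distinction between bounded and unbounded sequences of matrices $Q$.

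The structure theorem has since been reproved by Shitov [7] for the orthant, in dual form, and by Raickwade and Sivakumar [5], [6] for proper cones. The latter proofs invoke Lim's classification [4] of the linear maps that preserve rank at most one. These works concern only the first ingredient above, and we know of no proof of Theorem 1.1 in the literature other than the one in [2].

Our proof uses none of these ingredients. It assumes only that $\mathcal C$ has nonempty interior, and it has two steps.

- Every automorphism $L$ of $\mathcal K_{\mathcal C}$ satisfies $\|L(xx^T)\|=\operatorname{tr}L(xx^T)$ for all $x\in\mathbb R^n$, including those outside $\mathcal C$.
- If $\mathcal K_{\mathcal C}$ is homogeneous, this identity prevents a ray $\{A+txx^T:t\ge0\}$ that starts in the interior from leaving the cone. Hence $\mathcal K_{\mathcal C}$ contains every $xx^T$, which means that $\mathcal C\cup-\mathcal C=\mathbb R^n$.

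Theorem 1.1 follows, without its hypotheses on $\mathcal C^*$ and $\mathcal C\setminus\{0\}$.

Both steps have antecedents. Extending a rank-one condition from a cone to the whole space by a polynomial identity is a known device. It is applied to $2\times2$ minors in [5, Theorem 3.1], where it is traced to earlier work on the orthant, and in [6, Theorem 4.3]. The second step is an elementary relative of the arguments showing that an open orbit is also closed; see [2, Proposition 6.3] and [8, Lemma 7]. Our contribution is to observe that one scalar identity supplies the estimate for the second step, so that the automorphisms need not be classified.

Section 2 fixes notation, and Section 3 proves the identity. Section 4 contains the homogeneity theorem and its consequences. Section 5 treats $\mathcal E_{\mathcal C}$.

## 2. Preliminaries

We equip $\mathcal S^n$ with the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$ and the associated norm $\|X\|$. Thus

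$$\|yy^T\|=y^Ty=\operatorname{tr}(yy^T)\qquad(y\in\mathbb R^n).\tag{2.1}$$

A *cone* is a nonempty set that is stable under multiplication by nonnegative scalars. Let $K$ be a closed cone in $\mathbb R^n$ or $\mathcal S^n$. Its dual is $K^*=\{y:\langle y,x\rangle\ge0\text{ for all }x\in K\}$. We write $\operatorname{Aut}(K)$ for the group of invertible linear maps $L$ with $L(K)=K$. Such maps also carry $\operatorname{int}(K)$ onto itself. As in [2], $K$ is called

(a) *pointed* if $K\cap-K=\{0\}$;

(b) *proper* if it is convex and pointed and $\operatorname{int}(K)\ne\emptyset$;

(c) *homogeneous* if it is proper and $\operatorname{Aut}(K)$ acts transitively on $\operatorname{int}(K)$.

When $K$ is convex, a nonzero $x\in K$ is *extreme* if $x=y+z$ with $y,z\in K$ forces $y$ and $z$ to be nonnegative multiples of $x$. It is immediate that automorphisms send extreme vectors to extreme vectors.

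## 3. Some elementary properties of completely positive cones

The following facts are standard (see [2], [3]). We include their proofs so that the argument is complete.

**Proposition 3.1.** *Let $\mathcal C$ be a closed cone in $\mathbb R^n$. Then:*

(i) *$\mathcal K_{\mathcal C}$ is a closed convex cone contained in $\mathcal S^n_+$.*

(ii) *If $xx^T\in\mathcal K_{\mathcal C}$, then $x\in\mathcal C\cup-\mathcal C$.*

(iii) *The extreme vectors of $\mathcal K_{\mathcal C}$ are the matrices $uu^T$ with $0\ne u\in\mathcal C$.*

*Proof.* In (i), only closedness needs comment. It holds because $\mathcal K_{\mathcal C}$ is generated by the convex hull of $\{uu^T:u\in\mathcal C,\ u^Tu=1\}$, a compact convex set of matrices of trace one.

Suppose that $0\ne xx^T=\sum u_iu_i^T$ with $u_i\in\mathcal C$. For every $w\perp x$ we have $\sum(w^Tu_i)^2=0$, so each $u_i$ is a multiple of $x$. This gives (ii) and shows that the matrices in (iii) are extreme. Conversely, an extreme vector $\sum u_iu_i^T$ is a positive multiple of any of its nonzero terms. $\square$

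**Lemma 3.2.** *Let $\mathcal C$ be a closed cone in $\mathbb R^n$ with nonempty interior, and let $L\in\operatorname{Aut}(\mathcal K_{\mathcal C})$. Then*

$$\|L(xx^T)\|=\operatorname{tr}L(xx^T)\qquad\text{for all }x\in\mathbb R^n.\tag{3.1}$$

*Proof.* Consider the quadratic form $q(x):=\operatorname{tr}L(xx^T)$. For $x\in\mathcal C$, Proposition 3.1(iii) gives $L(xx^T)=yy^T$ for some $y$, so (3.1) holds on $\mathcal C$ by (2.1). The polynomials $\|L(xx^T)\|^2$ and $q(x)^2$ therefore agree on a nonempty open set, and hence everywhere. That is,

$$\|L(xx^T)\|=|q(x)|\qquad\text{for all }x\in\mathbb R^n.$$

Since $L$ is injective, $q$ vanishes only at the origin. By the intermediate value theorem, such a quadratic form is definite. As $q>0$ on $\mathcal C\setminus\{0\}$, it is positive definite, and $|q|=q$. $\square$

## 4. Homogeneity

We can now determine which cones $\mathcal C$ with nonempty interior have a homogeneous completely positive cone.

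**Theorem 4.1.** *For a closed cone $\mathcal C$ in $\mathbb R^n$ with nonempty interior, the following conditions are equivalent:*

(a) *$\mathcal K_{\mathcal C}$ is homogeneous.*

(b) *$\mathcal C\cup-\mathcal C=\mathbb R^n$.*

(c) *$\mathcal K_{\mathcal C}=\mathcal S^n_+$.*

*Proof.* Assume (a) and put $\Omega:=\operatorname{int}(\mathcal K_{\mathcal C})$. Choose $A\in\Omega$ with $\operatorname{tr}A=1$, and $\varepsilon>0$ such that

$$A+\varepsilon W\in\Omega\qquad\text{whenever }W\in\mathcal S^n,\ \|W\|\le1.\tag{4.1}$$

Let $x$ be any unit vector in $\mathbb R^n$. We claim that, for $t>0$,

$$A+t\,xx^T\in\Omega\quad\Longrightarrow\quad A+(1+\varepsilon)t\,xx^T\in\Omega.\tag{4.2}$$

Indeed, homogeneity provides $L\in\operatorname{Aut}(\mathcal K_{\mathcal C})$ with $L(A+t\,xx^T)=A$. Set $W:=tL(xx^T)=A-L(A)$. Since $L(A)$ is positive semidefinite, Lemma 3.2 gives

$$\|W\|=\operatorname{tr}W=1-\operatorname{tr}L(A)\le1.$$

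Hence, by (4.1),

$$L\big(A+(1+\varepsilon)t\,xx^T\big)=A+\varepsilon W\in\Omega.$$

Applying $L^{-1}$ proves (4.2).

Now $A+\varepsilon xx^T\in\Omega$ by (4.1). Repeated use of (4.2) shows that $A+t_kxx^T\in\Omega$ for $t_k=\varepsilon(1+\varepsilon)^k$ and all $k\ge0$. Dividing by $t_k$ and letting $k\to\infty$, we obtain $xx^T\in\mathcal K_{\mathcal C}$. Proposition 3.1(ii) now yields (b).

The spectral theorem gives (b) $\Rightarrow$ (c). For (c) $\Rightarrow$ (a), let $X$ and $Y$ be positive definite and put $Q=Y^{1/2}X^{-1/2}$. Then $Z\mapsto QZQ^T$ is an automorphism of $\mathcal S^n_+$ that sends $X$ to $Y$. $\square$

**Corollary 4.2.** *If $n>1$ and $\mathcal C$ is a closed pointed cone in $\mathbb R^n$ with nonempty interior, then $\mathcal K_{\mathcal C}$ is not homogeneous. In particular, Theorem 1.1 holds.*

*Proof.* Otherwise, by Theorem 4.1, $\mathcal C$ and $-\mathcal C$ would split the unit sphere into two disjoint nonempty closed sets. But the sphere is connected when $n>1$. $\square$

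This last observation also appears in [2, Corollary 5.2]. The proof of Theorem 1.1 is now complete, and the rest of the paper records by-products.

**Remark 4.3.** Corollary 4.2 covers more cones than Theorem 1.1. For example, let $\mathcal C$ be the union of $\mathbb R^2_+$ and the rays through $(-2,1)$ and $(1,-2)$. This cone is closed and pointed and has nonempty interior, while $\mathcal C^*=\{0\}$ and $\mathcal C\setminus\{0\}$ is disconnected.

The assumption $\operatorname{int}(\mathcal C)\neq\emptyset$ cannot be omitted. If $\mathcal C$ consists of the rays through $(1,0)$, $(0,1)$, and $(1,1)$, then $\mathcal K_{\mathcal C}$ is generated by a basis of $\mathcal S^2$. It is therefore isomorphic to $\mathbb R^3_+$, which is homogeneous.

For proper $\mathcal C$ and $n>1$, Gowda and Sznajder deduce from Baire's theorem that $\operatorname{int}(\mathcal K_{\mathcal C})$ contains uncountably many orbits [2, Corollary 6.4]. That conclusion extends as well.

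**Corollary 4.4.** *Let $\mathcal C$ be a closed cone in $\mathbb R^n$ with nonempty interior and $\mathcal C\cup-\mathcal C\ne\mathbb R^n$. Then every orbit of $\operatorname{Aut}(\mathcal K_{\mathcal C})$ in $\operatorname{int}(\mathcal K_{\mathcal C})$ has empty interior, and there are uncountably many such orbits.*

*Proof.* Suppose that one of these orbits has an interior point. Positive scalings are automorphisms, so it has an interior point $A$ of trace one. The proof of (a) $\Rightarrow$ (b) above then applies with this orbit as $\Omega$ and gives $\mathcal C\cup-\mathcal C=\mathbb R^n$, a contradiction.

For each integer $m$, the automorphisms $L$ for which both $L$ and $L^{-1}$ have operator norm at most $m$ form a compact set. Each orbit is therefore a countable union of compact sets with empty interior. By Baire's theorem, countably many orbits cannot cover $\operatorname{int}(\mathcal K_{\mathcal C})$, provided that this open set is nonempty. It is nonempty because no nonzero quadratic form vanishes on $\mathcal C$, so that the convex cone $\mathcal K_{\mathcal C}$ spans $\mathcal S^n$. $\square$

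## 5. The copositive cone of $\mathcal C$

For proper $\mathcal C$ and $n>1$, the non-homogeneity of $\mathcal E_{\mathcal C}$ is obtained in [2, Theorem 7.1] from Theorem 1.1 and Vinberg's theorem [9] that the dual of a homogeneous cone is homogeneous. Lemma 3.2 gives a direct argument.

**Theorem 5.1.** *Let $\mathcal C$ be a closed cone in $\mathbb R^n$ with nonempty interior. Then $\mathcal E_{\mathcal C}$ is homogeneous if and only if $\mathcal C\cup-\mathcal C=\mathbb R^n$.*

*Proof.* If $\mathcal C\cup-\mathcal C=\mathbb R^n$, then $\mathcal E_{\mathcal C}=\mathcal S^n_+$, which is homogeneous.

Conversely, suppose that $\mathcal E_{\mathcal C}$ is homogeneous. By definition $\mathcal E_{\mathcal C}=\mathcal K_{\mathcal C}^*$, and since $\mathcal K_{\mathcal C}$ is closed and convex, $\mathcal E_{\mathcal C}^*=\mathcal K_{\mathcal C}$. Thus every automorphism of $\mathcal E_{\mathcal C}$ is the adjoint $L^T$ of some $L\in\operatorname{Aut}(\mathcal K_{\mathcal C})$.

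Because $\mathcal S^n_+\subseteq\mathcal E_{\mathcal C}$, the identity matrix $I$ lies in $\operatorname{int}(\mathcal E_{\mathcal C})$. Each $B\in\operatorname{int}(\mathcal E_{\mathcal C})$ therefore equals $L^T(I)$ for such an $L$, and Lemma 3.2 gives

$$x^TBx=\langle I,L(xx^T)\rangle=\|L(xx^T)\|\ge0\qquad\text{for all }x\in\mathbb R^n.$$

So $\operatorname{int}(\mathcal E_{\mathcal C})\subseteq\mathcal S^n_+$. Taking closures gives $\mathcal E_{\mathcal C}=\mathcal S^n_+$, and taking duals gives $\mathcal K_{\mathcal C}=\mathcal S^n_+$. Proposition 3.1(ii) finishes the proof. $\square$
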